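# The Laws of Basis Semantics: From Tamari Lattices to True Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The program logic APPL of Baldan, Bruni, Ranzato and Rigo interprets regular commands on a complete lattice with a chosen join basis. Programs with the same executions may then be analysed with different precision, and even the bracketing of a sequence matters. We ask which rewritings never lose precision. Write $r\preceq s$ if $r$ is at least as precise as $s$ for every lattice, every basis and every monotone interpretation of the elementary commands. We characterise $\preceq$ by a coinductive sequent calculus. On the bracketings of a sequence, it is the Tamari order. If loops use only the least fixpoint construct, it is decidable in polynomial time, and every failure is witnessed by interval analysis with the irreducible basis, in sufficiently many variables. With the Kleene star, it is many-one equivalent to true first-order arithmetic. The laws of interval analysis with the irreducible basis, taken over all finite sets of variables, are exactly those of finite domains and form a $\Pi^0_1$-complete set. Undecidability needs just one star on each side, and it persists for intervals with any basis, including the one that gives the standard inductive semantics.

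## 1 Introduction

Rewriting a program into an equivalent one can change what an abstract interpreter proves about it [5, 7, 8]. The effect is especially visible in the semantics that Baldan, Bruni, Ranzato and Rigo [2] give to their logic APPL. There a command is evaluated on the elements of a join basis, and the results are joined.

Several familiar equations become strict inequalities in this semantics. The command $r;(s;t)$ can be more precise than $(r;s);t$, and $r;t+s;t$ can be more precise than $(r+s);t$. Iteration splits into a Kleene star $r^*$ and a coarser least fixpoint $\mathsf{fix}(r)$. In [2], such inequalities are established individually.

**Research question.** Together, these inequalities form an order on programs, which appears not to have been studied.

> *When is one program at least as precise as another in every interpretation domain, and can this be decided?*

APPL is sound and complete when its assertion language is the whole domain [2]. So this also asks when every triple derivable for one program remains derivable for the other.

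**The challenges.** In the concrete semantics the answer is inclusion of regular languages. Two obstacles prevent us from reusing that theory.

*Challenge 1: Executions do not determine precision.* A join creates basis elements that no execution reaches, and the bracketing determines which later commands see them. A universal countermodel must contain all these spurious elements and must keep each one within the subprogram that creates it.

*Challenge 2: The star remembers how often it has iterated.* The fixpoint merges the results of different iterations before continuing. The star keeps them apart until the end. Comparing two stars therefore imposes arithmetic constraints on numbers of iterations.

**Our contribution.** We meet the first challenge with a model whose basis elements are two-coloured stacks of commands. It shows that a small sequent calculus is complete, and its finite versions embed in the interval domain. We then use the calculus to show that the constraints of the second challenge can simulate Turing machines and, with nested stars, arbitrary quantifiers. The resulting complexities are shown below. The first row is classical [9].

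| Class of models | Loops written with $\mathsf{fix}$ only | All commands |
|---|---|---|
| Powersets, singleton basis | PSPACE-complete | PSPACE-complete |
| Intervals in all finite dimensions, irreducible basis | polynomial time | $\Pi^0_1$-complete |
| All interpretation domains | polynomial time | equivalent to true arithmetic |

**Summary.**

- We give a sound and complete calculus for the precision order (Theorems 4.2 and 4.3). It yields a finite axiomatisation for loop-free commands and identifies the order on bracketings as the Tamari order (Corollary 4.4).
- We decide the order on star-free commands in polynomial time (Corollary 4.5).
- We show that intervals with the irreducible basis obey exactly the laws of finite domains. For star-free commands, these are the laws of all domains (Theorem 4.7).
- We prove undecidability with one star on each side, also for standard interval semantics (Theorem 5.3), and determine the exact degree over all domains (Theorem 5.4).

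All proofs are in the Appendix.

## 2 Illustrative Example

Consider intervals over one variable $\mathtt x$, with the basis of singletons, and the command

$$a \triangleq (\mathtt x=0?;\ \mathtt x:=2)+(\mathtt x=1?;\ \mathtt x:=5).$$

Start from $\mathtt x=0$. The program $a;\mathsf{fix}(a)$ returns the exact result $[2,2]$. The concretely equivalent program $\mathsf{fix}(a);a$ passes through $[0,0]$, $[0,2]$ and $[0,5]$, and returns $[2,5]$.

**A law and its certificate.** The first form is never worse, whatever the domain and whatever $a$ is. To see this, write it as a stack $a\ \mathsf{fix}(a)$ with two entries. Unfolding the last entry gives the stacks $a$ and $a\ \mathsf{fix}(a)\ a$. After matching their final $a$ against that of $\mathsf{fix}(a);a$, we must bound the empty stack and $a\ \mathsf{fix}(a)$ by $\mathsf{fix}(a)$. The first goal is immediate. The second unfolds in the same way and returns to itself. Theorem 4.2 justifies this circular argument.

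**The star counts.** For uninterpreted $a_1,a_2$, let $r=(a_1+(a_2;a_2));a_1$. Then $r$ is always at least as precise as $\mathsf{fix}(a_1+a_2)$, but not always as precise as $(a_1+a_2)^*$. The two branches of $r$ are merged before the last step, so they must be matched by the same number of iterations, whereas one needs one iteration and the other needs two. The comparison succeeds against $(a_1+a_2+(a_2;a_2))^*$. Section 5 turns this constraint into a model of computation.

## 3 Semantic Model

### 3.1 Commands and Basis Semantics

We use the definitions of [2], treating elementary commands as *letters* $a$ from a countably infinite alphabet:

$$r ::= a \mid \mathsf{skip} \mid r;r \mid r+r \mid r^* \mid \mathsf{fix}(r).$$

Put $r^0=\mathsf{skip}$ and $r^{n+1}=r^n;r$. A command is *star-free* if it contains no $^*$, and *loop-free* if it contains neither $^*$ nor $\mathsf{fix}$.

An *interpretation domain* is a complete lattice $D$ with a *basis* $B\subseteq D$, meaning that each element of $D$ is the join of the basis elements below it. A *model* also assigns a monotone map $B\to D$ to each letter. Every command then denotes a monotone map $r\colon B\to D$, with extension $\hat r(y)=\bigsqcup\{r(b)\mid b\in B,\ b\sqsubseteq y\}$ to $D$:

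$$\mathsf{skip}(b)=b,\qquad (r;s)(b)=\hat s(r(b)),\qquad (r+s)(b)=r(b)\sqcup s(b),$$

$$r^*(b)=\bigsqcup_{n} r^n(b),\qquad \mathsf{fix}(r)(b)=\mathrm{lfp}\big(\lambda y.\ b\sqcup \hat r(y)\big).$$

The trivial basis $B=D$ gives the standard inductive abstract semantics.

For a finite set $V$ of variables, $\mathsf{Int}_V$ is the lattice of boxes in $\mathbb Z^V$. Its irreducible basis consists of the singletons. Guards and assignments are interpreted by their best correct approximations.

**Definition 3.1 (Precision order).** We write $r\preceq s$ if $r(b)\sqsubseteq s(b)$ for every model and every $b\in B$. We write $r\preceq_{\mathsf{Int}}s$ if this holds in every $\mathsf{Int}_V$ with the irreducible basis, whenever the letters are interpreted by loop-free programs built from guards and assignments. ◊

Let $L(r)$ be the regular language of $r$, with $\mathsf{fix}$ read as a star. It is non-empty, and every letter of $r$ occurs in one of its words.

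### 3.2 Stacks

A *stack* $\Gamma$ is a finite sequence of commands, called its *entries*. We write $\varepsilon$ for the empty stack, juxtaposition for concatenation, and $L(\Gamma)$ for the product of the languages of the entries. A command without letters denotes $\mathsf{skip}$ in every model. **Such commands are always deleted from stacks.**

For $b,b'\in B$, write $b\xrightarrow{r}b'$ if $b'\sqsubseteq r(b)$. For a stack $\Gamma$, let $\xrightarrow{\Gamma}$ be the composite of the relations of its entries. We take $\xrightarrow{\varepsilon}$ to be $\xrightarrow{\mathsf{skip}}$, which is a unit for these relations by monotonicity.

**Definition 3.2 (Validity).** A *sequent* is a pair $\Gamma\vdash s$. It holds in a model if $\xrightarrow{\Gamma}\ \subseteq\ \xrightarrow{s}$. If it holds in every model, it is *valid*; we then write $\Gamma\models s$ and say that $\Gamma$ *entails* $s$. ◊

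In particular, $r\models s$ iff $r\preceq s$. Each entry $x$ other than a letter has a set $U(x)$ of *unfoldings*, which are stacks:

$$U(r;s)=\{r\ s\},\quad U(r+s)=\{r,\ s\},\quad U(r^*)=\{r^n\mid n\in\mathbb N\},\quad U(\mathsf{fix}(r))=\{\varepsilon,\ \mathsf{fix}(r)\ r\}.$$

A power $r^n$ with $n\geq1$ is a single entry.

**Lemma 3.3 (Properties of stacks).**

1. *If $\Gamma\models s$ and $\Delta\models t$, then $\Gamma\Delta\models s;t$.*
2. *If $x$ is not a letter, then $\Gamma x\models s$ iff $\Gamma\Delta\models s$ for all $\Delta\in U(x)$.*
3. *If $\Gamma\models s$, then $L(\Gamma)\subseteq L(s)$.*

*Items 1 and 2 also hold in each model separately.*

## 4 The Calculus of Precision

### 4.1 Certificates

A stack is *prime* if it is empty or its last entry is a letter. Every sequent matches exactly one row of the following table, where $\Pi$ is prime and $x$ is not a letter.

| Rule | Sequent | Condition |
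|---|---|---|
| (unfold) | $\Gamma x\vdash s$ | $\Gamma\Delta\vdash s$ for every $\Delta\in U(x)$ |
| (letter) | $\Pi\vdash a$ | $\Pi=a$ |
| (skip) | $\Pi\vdash\mathsf{skip}$ | $\Pi=\varepsilon$ |
| (choice) | $\Pi\vdash s+t$ | $\Pi\vdash s$ or $\Pi\vdash t$ |
| (seq) | $\Pi\vdash s;t$ | $\Gamma\vdash s$ and $\Delta\vdash t$ for some splitting $\Pi=\Gamma\Delta$ |
| (star) | $\Pi\vdash s^*$ | $\Pi\vdash s^m$ for some $m$ |
| (fix) | $\Pi\vdash\mathsf{fix}(s)$ | $\Pi=\varepsilon$, or $\Gamma\vdash\mathsf{fix}(s)$ and $\Delta\vdash s$ for some splitting $\Pi=\Gamma\Delta$ with $\Delta\ne\varepsilon$ |

**Definition 4.1 (Certificate).** A *certificate* is a set $R$ of sequents such that every member satisfies its condition, where the sequents in the condition are required to belong to $R$. ◊

Certificates may be infinite or circular. No further condition on cycles is needed.

**Theorem 4.2 (Soundness).** *Every member of a certificate is valid.*

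**Theorem 4.3 (Completeness).** *The valid sequents form a certificate. Hence every row of the table is an equivalence when $\vdash$ is read as $\models$.*

The substance of completeness lies in the last four rows. A prime stack can lie below a join only by lying below one of its terms. It can lie below a composition only by splitting at a boundary between entries.

**Corollary 4.4 (Loop-free laws).** *On loop-free commands, $\preceq$ is the least preorder, compatible with $+$ and $;$, in which $+$ is a join, $\mathsf{skip}$ is a two-sided unit for $;$, and*

$$r;(s+t)\preceq (r;s)+(r;t),\qquad r;(s;t)\preceq(r;s);t.$$

*On the bracketings of a fixed non-empty word, $\preceq$ is the Tamari order, that is, the order generated by applying the last law to subterms.*

**Corollary 4.5 (Fixpoints are tractable).** *For star-free $r$ and $s$, whether $r\preceq s$ is decidable in polynomial time.*

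### 4.2 The Laws of Interval Analysis

The countermodel behind Theorem 4.3 is a syntactic lattice. When the left-hand side is loop-free, an ordinary numerical domain suffices.

**Lemma 4.6 (Interval countermodels).** *Let $r$ be loop-free and $s$ arbitrary. If $r\not\preceq s$, then the inequality fails in a finite model, and $r\not\preceq_{\mathsf{Int}}s$.*

For $N\geq1$, let $r^{[N]}$ be the loop-free command obtained from $r$ by replacing, from the inside out, each $t^*$ by $t^0+\dots+t^N$ and each $\mathsf{fix}(t)$ by $(\mathsf{skip}+t)^N$. Then $r^{[N]}\preceq r^{[N+1]}\preceq r$. Recall that an element is *compact* if, whenever it lies below the join of a directed set, it lies below a member of that set.

**Theorem 4.7 (Universality of intervals).** *For all commands $r,s$, the following are equivalent:*

1. *$r\preceq_{\mathsf{Int}}s$;*
2. *the inequality holds in every finite model;*
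3. *it holds in every model whose basis elements are compact;*
4. *$r^{[N]}\preceq s$ for every $N$.*

*If $s$ is star-free, these are also equivalent to $r\preceq s$.*

In particular, interval analysis with the irreducible basis distinguishes any two bracketings of a sequence of letters.

**Example 4.8 (Limits of universality).** The last assertion needs its hypothesis. We have $\mathsf{fix}(a)\preceq_{\mathsf{Int}}(\mathsf{skip}+a)^*$ by item 4. But the prime stack $\mathsf{fix}(a)\ a$ entails no $(\mathsf{skip}+a)^m$, by Lemma 3.3(3). So $\mathsf{fix}(a)\not\preceq(\mathsf{skip}+a)^*$.

The number of variables cannot be bounded either. In dimension $n\ge1$, the join of $2n+1$ boxes is the join of some $2n$ of them. Hence

$$\Big(\sum_{j=1}^{2n+1}a_j\Big);a_0\ \sqsubseteq\ \sum_{i=1}^{2n+1}\Big(\Big(\sum_{j\neq i}a_j\Big);a_0\Big)$$

holds in that dimension. It is not valid, by (choice) and Lemma 3.3(3). ◊

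## 5 Iteration: Beyond Fixpoints

### 5.1 Counting Iterations

A *shift operator* is a map on sets of integers of the form

$$F(S)=\bigcap_{K\in\mathcal K_F}(S+K).$$

Here $S+K$ is the sumset, and $\mathcal K_F$ is a non-empty finite family of non-empty finite sets of positive integers. Shift operators commute with translations. They are monotone cellular automata, and we need the following routine form of their computational power.

**Lemma 5.1 (Machines).** *From a deterministic Turing machine $M$ with input symbols $1,\dots,k$, where $k\geq0$, one can compute a non-empty finite set $S_0$ of positive integers and shift operators $F_1,\dots,F_k,F$ such that $M$ halts on $j_1\cdots j_l$ iff $F^nF_{j_l}\cdots F_{j_1}(S_0)=\varnothing$ for some $n$.*

We now encode these data as commands. Let $\mathcal K$ consist of $S_0$ and all sets occurring in the operators, and let $\ell$ be the largest number in any of them. Take a letter $d$ and letters $c_K$ for $K\in\mathcal K$. Let $w_{K,l}$ be the right-nested product of $c_K$ followed by $l$ copies of $d$. Put

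$$w_K=w_{K,\ell},\qquad f=\sum_{K\in\mathcal K_F}w_K,\qquad u=d+\sum_{K\in\mathcal K}\ \sum_{i\in K}w_{K,\ell+1-i}\ +\ u'.$$

Define $f_j$ from $F_j$ in the same way. The summand $u'$ is optional. If present, all its words must end in letters other than $d$ and the $c_K$.

The word $w_K$ can be cut into $i$ summands of $u$ exactly when $i\in K$. Define

$$S(\Gamma)=\{m\in\mathbb N\mid\Gamma\models u^m\}.$$

**Lemma 5.2 (Counting).** *We have $S(\varepsilon)=\{0\}$. Moreover, for every stack $\Gamma$:*

1. *$S(\Gamma\,w_K)=S(\Gamma)+K$;*
2. *$S(\Gamma f)=F(S(\Gamma))$ and $S(\Gamma f^n)=F^n(S(\Gamma))$, and likewise for $f_j$ and $F_j$;*
3. *$\Gamma f^*\models u^*$ iff $F^n(S(\Gamma))\neq\varnothing$ for all $n$.*

**Theorem 5.3 (Undecidability).** *From a deterministic Turing machine $M$ one can compute loop-free commands $w,f,u$ such that:*

1. *if $M$ does not halt on the empty input, then $w;f^*\preceq u^*$;*
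2. *if it halts, then for some finite $V$ and some interpretation of the letters by sequences of linear assignments, the inequality fails in $\mathsf{Int}_V$ for every basis.*

*Consequently $\preceq_{\mathsf{Int}}$ is $\Pi^0_1$-complete. The analogous order is $\Pi^0_1$-hard for every other choice of bases for the lattices $\mathsf{Int}_V$, including the trivial bases.*

It is shown in [2] that APPL loses completeness when its infinitary rule for the star is removed. For comparisons between programs, Theorem 5.3 excludes every alternative: no sound proof system with recursively enumerable theorems is complete for $\preceq$ or for $\preceq_{\mathsf{Int}}$.

### 5.2 Nested Stars

Over arbitrary domains more can be expressed. In (star), the exponent on the right must be chosen before the stars buried in $\Pi$ are unfolded. A sequent can therefore assert that a sequence of matching costs is bounded. We use this to compute the limit of an eventually constant sequence of truth values, and nesting gives iterated limits.

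**Theorem 5.4 (True arithmetic).** *The relation $\preceq$ is many-one equivalent to the set of true sentences of first-order arithmetic. Hardness holds already for commands without $\mathsf{fix}$.*

## 6 Related Work

**Program transformations and precision.** The semantics is due to Baldan et al. [2], who also prove the two displayed laws of Corollary 4.4 and separate the two loop constructs. The closest earlier question is that of Cyphert et al. [5], who compare path expressions by precision. They work with pre-Kleene algebras, as do Kincaid and Zhu [7]. These algebras are idempotent semirings, so they assume the associativity and distributivity that fail here.

**Semi-associative logics.** The extension $\hat r$ is a left Kan extension, and Altenkirch, Chapman and Uustalu [1] showed that composition through such extensions is skew monoidal. Zeilberger [16] gave a sequent calculus for the Tamari order [12]. Units are treated in [14] and additive connectives by Veltri and Wan [15]. The loop-free rules of our table are a mirror-image variant of these calculi, and the idea of unfolding at only one end of a context is theirs. Our additions are the treatment of loops, completeness for basis semantics and for intervals, and the complexity results. Building a model from contexts closed under left rules follows the pattern of Okada's phase semantics [10].

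**Algebras of iteration.** With associative composition, the laws of joins and least fixpoints are closely tied to simulation; see Ésik [6] and Cohen [4]. Batz et al. [3] study an algebra of iteration sequences in complete lattices and show that it has no finite complete set of finitary axioms. Their result concerns quasi-equations in a signature that includes meets and shifts. Ours concern plain inequalities between regular expressions, without hypotheses, meets or residuals.

**Computability.** Undecidability for local operators on finite subsets of the line goes back at least to Toom and Mityushin [13], and we claim no novelty for Lemma 5.1. Replacing quantifiers by iterated limits is the idea of Shoenfield's limit lemma [11].

## 7 Conclusion and Future Work

The two loop constructs agree on concrete programs, but abstraction affects their laws in opposite ways. With fixpoints, comparison drops from PSPACE-complete to polynomial time, so a tool can check that a rewriting preserves precision without knowing the domain or the basis. With stars, comparison over all domains becomes as hard as arithmetic truth.

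**Future Work.** For trivial bases we have proved only $\Pi^0_1$-hardness, and we leave the exact degree open. We also have not determined the laws of $\mathsf{Int}_V$ for a fixed $V$, or whether the star-free laws have a finite quasi-equational axiomatisation. Finally, our results concern exact least fixpoints and do not cover analyses that use widening.

## References

1. T. Altenkirch, J. Chapman, T. Uustalu. Monads need not be endofunctors. *Logical Methods in Computer Science* 11(1), 2015.
2. P. Baldan, R. Bruni, F. Ranzato, D. Rigo. The program logic of abstract interpretation. arXiv:2601.20370, 2026.
3. K. Batz, B. L. Kaminski, L. Kehrer, G. Klein, T. Schmid, H. Urbat. The algebra of iterative constructions. arXiv:2605.03176, 2026.
4. E. Cohen. Weak Kleene algebra is sound and (possibly) complete for simulation. arXiv:0910.1028, 2009.
5. J. Cyphert, J. Breck, Z. Kincaid, T. Reps. Refinement of path expressions for static analysis. *POPL*, 2019.
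6. Z. Ésik. Axiomatizing the least fixed point operation and binary supremum. *CSL*, 2000.
7. Z. Kincaid, S. Zhu. A categorical basis for robust program analysis. arXiv:2604.11029, 2026.
8. F. Logozzo, M. Fähndrich. On the relative completeness of bytecode analysis versus source code analysis. *CC*, 2008.
9. A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.
10. M. Okada. Phase semantic cut-elimination and normalization proofs of first- and higher-order linear logic. *Theoretical Computer Science* 227, 1999.
11. J. R. Shoenfield. On degrees of unsolvability. *Annals of Mathematics* 69, 1959.
12. D. Tamari. The algebra of bracketings and their enumeration. *Nieuw Archief voor Wiskunde* 10, 1962.
13. A. L. Toom, L. G. Mityushin. Two results regarding noncomputability for univariate cellular automata. *Problems of Information Transmission* 12(2), 1976.
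14. T. Uustalu, N. Veltri, N. Zeilberger. Proof theory of partially normal skew monoidal categories. arXiv:2101.10487, 2021.
15. N. Veltri, C.-S. Wan. Semi-substructural logics with additives. arXiv:2404.14922, 2024.
16. N. Zeilberger. A sequent calculus for a semi-associative law. arXiv:1803.10080, 2018.

## A Proofs for Section 3

**Proof of Lemma 3.3.** If $b\xrightarrow{s}b'\xrightarrow{t}b''$, then $b''\sqsubseteq t(b')\sqsubseteq\hat t(s(b))$. This gives (1).

For (2), put $\Gamma(b)=\bigsqcup\{b'\mid b\xrightarrow{\Gamma}b'\}$. Since $B$ is a basis, this agrees with the semantics when $\Gamma$ has one entry. A sequent $\Gamma\vdash s$ holds in a model iff $\Gamma(b)\sqsubseteq s(b)$ for all $b$. Moreover,

$$(\Gamma\Delta)(b)=\bigsqcup\{\Delta(b')\mid b\xrightarrow{\Gamma}b'\}.\tag{A}$$

In particular, the stack $r\ s$ and the command $r;s$ have the same values. So $x(b)=\bigsqcup_{\Delta\in U(x)}\Delta(b)$ in all four cases. By (A), $(\Gamma x)(b)=\bigsqcup_{\Delta\in U(x)}(\Gamma\Delta)(b)$, which proves (2).

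For (3), take the powerset of the set of words, with the singleton basis and $a(\{v\})=\{va\}$, and start from the empty word. ∎

## B Proofs for Section 4

### B.1 Ranked Stacks and Soundness

For an ordinal $\alpha$, put

$$\mathsf{fix}_\alpha(r)(b)=b\sqcup\bigsqcup_{\beta<\alpha}\hat r(\mathsf{fix}_\beta(r)(b)).$$

These maps are monotone, increase with $\alpha$, and eventually equal $\mathsf{fix}(r)$.

Choose an infinite cardinal $\kappa$ such that every invalid sequent fails in a model with $|D|<\kappa$. Call such models *small*, and write $\models_\kappa$ for validity in all of them. In a small model, $\mathsf{fix}_\kappa(r)=\mathsf{fix}(r)$.

A *ranked stack* is a stack in which each entry of the form $\mathsf{fix}(r)$ carries a subscript $\alpha\le\kappa$. Subscript $\kappa$ means the ordinary $\mathsf{fix}(r)$, so ordinary stacks are ranked stacks. For them, $\models_\kappa$ coincides with $\models$. Define $U'$ like $U$, except that

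$$U'(\mathsf{fix}_\alpha(r))=\{\varepsilon\}\cup\{\mathsf{fix}_\beta(r)\ r\mid\beta<\alpha\}.$$

In every model $\Delta(b)\sqsubseteq x(b)$ for $\Delta\in U'(x)$, and in small models $x(b)$ is the join of these values. By (A),

$$\Gamma x\models_\kappa s\iff \Gamma\Delta\models_\kappa s\ \text{ for all }\Delta\in U'(x).\tag{B}$$

Order commands and entries lexicographically by star height (the nesting depth of $^*$), size and subscript. Every entry of a stack in $U'(x)$ is smaller than $x$. Order ranked stacks by the multiset extension, which is well founded.

**Proof of Theorem 4.2.** Let $R$ be a certificate, and let $\Theta^\circ$ be the ordinary stack obtained by forgetting the subscripts of $\Theta$. We show that $(\Theta^\circ\vdash s)\in R$ implies $\Theta\models_\kappa s$, by induction first on $s$ and then on $\Theta$.

Suppose $\Theta=\Gamma x$ is not prime. Each $\Delta\in U'(x)$ has $\Delta^\circ\in U(x^\circ)$, so $((\Gamma\Delta)^\circ\vdash s)\in R$. The induction hypothesis and (B) apply.

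Suppose $\Theta$ is prime. A splitting of $\Theta^\circ$ lifts to $\Theta$. Each sequent supplied by the condition has a smaller right-hand side or, in (fix), the same right-hand side and a proper prefix of $\Theta$. So these sequents hold in all small models. They imply $\Theta\vdash s$ in each such model, by the argument for Lemma 3.3(1) and because $\mathsf{skip}$ and $\mathsf{fix}(t);t$ lie below $\mathsf{fix}(t)$. ∎

### B.2 The Canonical Model

A *copy* of a ranked stack is obtained by deleting all entries $\mathsf{fix}_0(r)$, which denote $\mathsf{skip}$, and colouring each remaining entry $0$ or $1$. A *point* is a copy of some ranked stack. Colours are ignored when a point appears in a sequent.

Consider a point $p\,x$ whose last entry $x$, of either colour, is not a letter. Its *premises* are the points $p\,q$, where $q$ is any copy of any $\Delta\in U'(x)$. Since $x$ contains a letter and is not of the form $\mathsf{fix}_0(r)$, some such $q$ is non-empty. Hence the premises include two *twins*, which differ only in the colour of the entry just after $p$.

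A set of points is *closed* if it contains every non-prime point all of whose premises it contains. Closed sets form a complete lattice, in which joins are closures of unions. Because of twins, the empty set and all singletons are closed. We take the singletons as the basis and identify them with points. Interpret a letter $a$ at $p$ by the closure of the two colourings of $p\,a$ that extend $p$. This map is monotone, since distinct singletons are incomparable.

**Claim 1.** *If $q$ is a copy of $\Delta$, then $p\xrightarrow{\Delta}pq$.*

It suffices to treat a single entry $x$, and we use induction on $x$. Letters and $\mathsf{fix}_0(r)$ are immediate. Otherwise, by the induction hypothesis, each premise of $p\,x$ lies in $\Delta'(p)\subseteq x(p)$ for some $\Delta'\in U'(x)$. Since $x(p)$ is closed, it contains $p\,x$.

**Claim 2.** *For every command $s$, we have $s(p)\subseteq X_{p,s}\triangleq\{pq\mid q\models_\kappa s\}$.*

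We first show that $X_{p,s}$ is closed. Suppose it contains all premises of $p'x$. Both twins extend $p$, and their longest common prefix is $p'$. So $p'=pq$ for some $q$. Then $q\Delta\models_\kappa s$ for all $\Delta\in U'(x)$, and (B) gives $qx\models_\kappa s$, as required.

Now use induction on $s$. Letters, $\mathsf{skip}$, sums and stars follow from closedness. The set $(s;t)(p)$ is generated by points $pqq'$ with $q\models_\kappa s$ and $q'\models_\kappa t$, and these satisfy $qq'\models_\kappa s;t$. For the same reason, $X=X_{p,\mathsf{fix}(s)}$ satisfies $\hat s(X)\subseteq X$. As $X$ also contains $p$, it contains $\mathsf{fix}(s)(p)$.

**Proof of Theorem 4.3.** Row (unfold) is Lemma 3.3(2). Rows (letter) and (skip) follow from Lemma 3.3(3), because every entry contributes a non-empty word.

For the other rows, let $q$ be a copy of $\Pi$. By validity and Claim 1, $q$ belongs to the value of the right-hand side at the point $\varepsilon$. Closure never adds a prime point, so *$q$ belongs to a join only if it belongs to one of the joined sets*. Together with Claim 2, this proves (choice) and (star).

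If $q\in(s;t)(\varepsilon)$, then $q\in t(p)$ for some $p\in s(\varepsilon)$. By Claim 2, $q=pq'$ with $p\models_\kappa s$ and $q'\models_\kappa t$. Both factors are copies of ordinary stacks, which proves (seq).

If $\varepsilon\ne q\in\mathsf{fix}(s)(\varepsilon)$, take the least ordinal $\alpha$ whose approximant contains $q$. Then $q\in s(p)$ for some $p$ in an earlier approximant, and $p\neq q$ by minimality. Claim 2 gives the splitting required by (fix).

Finally, adding to a certificate a sequent whose condition it satisfies gives another certificate. So the converse implications follow from Theorem 4.2. ∎

### B.3 The Two Corollaries

**Proof of Corollary 4.4.** The laws are valid by the definitions and Lemma 3.3. Let $\le$ be the preorder they generate. It makes every loop-free command without letters equivalent to $\mathsf{skip}$.

Let $\langle\Gamma\rangle$ be the right-nested product of $\Gamma$, with $\langle\varepsilon\rangle=\mathsf{skip}$. Induction on $\Gamma$ gives

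$$\langle\Gamma\Delta\rangle\le\langle\Gamma\rangle;\langle\Delta\rangle,\qquad \langle\Gamma x\rangle\le\sum_{\Delta\in U(x)}\langle\Gamma\Delta\rangle.$$

The first uses semi-associativity, and the second uses left distributivity. By Theorem 4.3 and induction on $s$ and then $\Gamma$, it follows that $\Gamma\models s$ implies $\langle\Gamma\rangle\le s$.

If only letters and $;$ occur, unfolding does not change $\langle\Gamma\rangle$, and both parts of every splitting are non-empty. Then only semi-associativity is used. ∎

**Proof of Corollary 4.5.** Assign a stack $C(t)$ to each occurrence $t$ of a subcommand in $r$, starting from $C(r)=\varepsilon$:

- if $t=t_1+t_2$, then $C(t_1)=C(t_2)=C(t)$;
- if $t=t_1;t_2$, then $C(t_1)=C(t)$ and $C(t_2)=C(t)\,t_1$;
- if $t=\mathsf{fix}(t_1)$, then $C(t_1)=C(t)\,t$.

Let $\mathcal S(r)$ consist of $\varepsilon$ and the stacks $C(t)\,t$. It has at most $|r|+1$ members and contains every $C(t)$. It is closed under prefixes and under unfolding the last entry.

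The suffixes of its members form a set of $O(|r|^2)$ stacks, closed under splitting and unfolding. Pair them with the subcommands of $s$. The conditions of these sequents mention only sequents of the same kind, and form a monotone Boolean system of size $O(|r|^3|s|)$.

Repeatedly delete sequents whose condition fails. What remains is the largest certificate within this set. By Theorems 4.2 and 4.3, it consists exactly of the valid sequents of the set. ∎

### B.4 Intervals

**Proof of Lemma 4.6.** Restrict the canonical model to the finite set $P$ of copies of stacks in $\mathcal S(r)$. Thus $a(p)$ is generated by those extensions of $p$ by $a$ that lie in $P$. The set $P$ is closed under prefixes and premises. So Claim 1 holds whenever $pq\in P$, and Claim 2 holds as before. A copy of $r$ therefore lies in $r(\varepsilon)\setminus s(\varepsilon)$. This is the finite countermodel, and it remains to embed it in boxes.

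*Separation.* Call $H\subseteq P$ a *half-space* if both $H$ and $P\setminus H$ are closed. We show that if $X$ is closed and $p\notin X$, then some half-space contains $p$ and misses $X$.

Start from $p$ and repeatedly pass to a premise outside $X$, until a prime point is reached. Let $H$ be the set of points visited. Their underlying stacks strictly decrease, so $H$ contains no twins and is closed. Every non-prime member of $H$ has a premise in $H$, so the complement is closed too.

*Stores.* Take one variable for each half-space. Define the store $\sigma_p$ by $\sigma_p(H)=1$ if $p\in H$ and $\sigma_p(H)=0$ otherwise. For $Y\subseteq P$, let $h(Y)$ be the least box containing all $\sigma_q$ with $q\in Y$.

Half-spaces are closed under complement. So $\sigma_p\in h(Y)$ iff no half-space contains $p$ and misses $Y$. By separation, this holds iff $p$ is in the closure of $Y$. Consequently $p\mapsto\sigma_p$ is injective, and on closed sets $h$ is an order embedding that preserves all joins.

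*Programs.* Interpret $a$ by the sum, over all $p$ and all $q\in a(p)$, of the program that tests whether the store is $\sigma_p$ and then assigns $\sigma_q$. An empty sum is the guard *false*. We claim that, for every command $t$:

- at a store $\tau$ not of the form $\sigma_p$, the value of $t$ is $\{\tau\}$ if $L(t)$ contains the empty word, and $\varnothing$ otherwise;
- at $\sigma_p$, the value of $t$ is $h(t(p))$.

The first assertion is an immediate induction. Given both assertions for $t$, we have $\hat t(h(X))=h(\hat t(X))$ for closed $X$. Indeed, the stores $\sigma_p$ in $h(X)$ contribute exactly $h(\hat t(X))$. The other stores contribute only if $L(t)$ contains the empty word. In that case $\mathsf{skip}\preceq t$, so their contribution lies in $h(X)\subseteq h(\hat t(X))$.

This identity and preservation of joins prove the second assertion by induction, using approximants for $\mathsf{fix}$. Hence the inequality fails at $\sigma_\varepsilon$. ∎

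**Proof of Theorem 4.7.** All elements of a finite lattice are compact. Singletons are compact in $\mathsf{Int}_V$, because a directed union of boxes is a box. So (3) implies (1) and (2). Each of these implies (4), by Lemma 4.6 and $r^{[N]}\preceq r$.

For (4)⇒(3), suppose basis elements are compact. Let $\phi_N$ and $\psi_N$ be increasing sequences of monotone maps $B\to D$, with joins $\phi$ and $\psi$. Every basis element below $\phi(b)$ is below some $\phi_N(b)$. Hence

$$\hat\psi(\phi(b))=\bigsqcup_N\hat\psi_N(\phi_N(b)).$$

In particular, $\bigsqcup_N(\mathsf{skip}+t)^N(b)$ lies above $b$ and above its own image under $\hat t$, so it equals $\mathsf{fix}(t)(b)$. Structural induction now gives $r(b)=\bigsqcup_N r^{[N]}(b)$, and (3) follows.

For the last assertion, $r\preceq s$ clearly implies (4). For the converse, apply $[N]$ to stacks entry by entry. Let $R$ consist of the sequents $\Gamma\vdash t$ with $t$ star-free and $\Gamma^{[N]}\models t$ for all $N$. We check that $R$ is a certificate.

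If $\Delta\in U(x)$, then for each $N$ there is $N'\ge N$ with $\Delta^{[N]}\models x^{[N']}$. This gives (unfold).

If $\Pi$ is prime, so is $\Pi^{[N]}$, and it has the same number of entries. Rows (letter) and (skip) are then immediate. Each remaining row offers a finite list of alternatives that does not depend on $N$. By Theorem 4.3, one alternative holds for infinitely many $N$. By monotonicity it holds for all $N$.

So $R$ is a certificate, and Theorem 4.2 concludes the proof. ∎

## C Proofs for Section 5

### C.1 Machines and Counting

**Proof of Lemma 5.1.** Assume that $M$ starts on a blank cell just left of its input and never moves further left. A *row* is a finite partial map from $\mathbb Z$ to symbols. Represent a configuration by a row $\triangleright\,y_1\cdots y_m\,\triangleleft$, where the $y_i$ are tape symbols and one of them also carries the state.

We transform rows by finitely many *positive rules*. A rule reads specified symbols at one or more fixed offsets from a cell, and writes a symbol in that cell. Cells that are not written become undefined.

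To append the input symbol $j$, copy every symbol except $\triangleleft$, replace $\triangleleft$ by $j$, and write $\triangleleft$ in the next cell.

To perform a machine step, use the usual local rules. An inner cell reads itself and both neighbours, and a marker reads itself and its inward neighbour. When the head is next to $\triangleleft$, that marker is treated as a blank cell, and a new marker is written to its right. Omit all rules that read a halting state.

If $M$ runs forever, the row is never empty. If it halts, the head cell disappears, leaving at most two blocks and no state. Each block has an end cell that lacks a required neighbour, so it loses a cell at every step. No undefined cell is written again, and the row becomes empty.

Number the symbols $1,\dots,\gamma$ and put $\pi=2\gamma+1$. Encode a row $\rho$ by

$$S=\bigcup_{i\in\operatorname{dom}\rho}\{\pi i,\ \pi i+\rho(i)\}.$$

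Numbers from different cells differ by more than $\gamma$. So, for $1\le y\le\gamma$, both $m$ and $m+y$ lie in $S$ iff $m=\pi i$ and $\rho(i)=y$ for some $i$.

It follows that $m$ lies in the code of the next row iff the following holds for some rule, reading symbols $y_\nu$ at offsets $i_\nu$ and writing $y$, and some $\delta\in\{0,y\}$:

$$m-\delta+\pi i_\nu\in S\quad\text{and}\quad m-\delta+\pi i_\nu+y_\nu\in S\qquad\text{for all }\nu.$$

This is a non-empty disjunction of non-empty conjunctions of conditions $m-c\in S$. Its conjunctive normal form describes a set $\bigcap_K(S+K)$. Adding one large constant to all the sets $K$ makes them positive and only translates the result. We obtain shift operators $F_j$ for appending and $F$ for stepping. Take as $S_0$ the code of the initial row with empty input, placed on positive cells. ∎

Suffixes of prime stacks are prime. So Theorem 4.3 gives the following *peeling principle*, for a prime stack $\Pi$, a sum $t$ and $m\geq1$:

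> $\Pi\models t^m$ iff $\Pi=\Theta\Delta$, where $\Theta\models t^{m-1}$ and $\Delta$ entails a summand of $t$.

No non-empty stack entails $t^0$. Below, we identify the possible suffixes $\Delta$ by Lemma 3.3(3).

**Proof of Lemma 5.2.** Since $L(u)$ does not contain the empty word, $S(\varepsilon)=\{0\}$.

(1) Let $\Pi_l$ be $\Gamma\,c_K$ followed by $l$ entries $d$. By unfolding, $S(\Gamma w_K)=S(\Pi_\ell)$.

A suffix of $\Pi_l$ entails a summand of $u$ in exactly two cases. It may be the last entry $d$, if $l\ge1$. Or it may start at the displayed $c_K$, if $\ell+1-l\in K$. A longer suffix has a word with $c_K$ in a non-initial position, and $u'$ is excluded by its final letters.

By peeling, $S(\Pi_0)=\varnothing$. For $l\ge1$, the set $S(\Pi_l)$ is $S(\Pi_{l-1})+1$, together with $S(\Gamma)+1$ when $\ell+1-l\in K$. Therefore

$$S(\Pi_\ell)=\bigcup_{l\,:\ \ell+1-l\in K}\big(S(\Gamma)+1+\ell-l\big)=S(\Gamma)+K.$$

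(2) Unfolding gives $S(\Gamma f)=\bigcap_{K\in\mathcal K_F}S(\Gamma w_K)$ and $S(\Gamma f^{n+1})=S(\Gamma f^n f)$. Apply (1) and induction.

(3) If all the sets are non-empty, each $\Gamma f^n$ entails a power of $u$, so $\Gamma f^*\models u^*$. Conversely, suppose $\Gamma f^*\models u^*$, and pick $K\in\mathcal K_F$. For each $n$, the stack $\Gamma f^nw_K$ unfolds to a single prime stack, which entails $u^*$ and hence some $u^m$. Thus $F^n(S(\Gamma))+K\ne\varnothing$. ∎

**Proof of Theorem 5.3.** Take $k=0$ and $w=w_{S_0}$, and omit $u'$. Then $S(w)=S_0$, and (1) follows from Lemmas 5.1 and 5.2.

For (2), let $F^n(S_0)=\varnothing$. Choose $N$ larger than the length of every word of $w;f^{n+1}$. We build an automaton whose states are a state $\top$ and the pairs $(m,v)$, where $0\le m\le N$ and $v$ is a proper prefix of a word of $u$. On a letter $a$, the state $(m,v)$ moves:

- to $(m,va)$, if this is a state;
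- to $(\min(m+1,N),\varepsilon)$, if $va\in L(u)$;
- to $\top$, always.

The state $\top$ has no moves. Let commands act on sets of states, reading letters as successor maps, $;$ as composition, and $+$ and $^*$ as *intersections*. Start from $\{(0,\varepsilon),\top\}$.

The result of $u^m$ contains $(\min(m,N),\varepsilon)$ and $\top$. So the result of $u^*$ contains $\top$.

On the other side, reading $c_K$ sends every state $(m,v)$ with $v\ne\varepsilon$ only to $\top$. Hence $w_K$ transforms the set $S$ of those $m$ for which $(m,\varepsilon)$ is present into $S+K$. The bound $N$ is never reached. After $w;f^n$, no state $(m,\varepsilon)$ remains, and one further $f$ leaves nothing. So the result of $w;f^*$ does not contain $\top$.

To realise this in intervals, take variables $\mathtt x_q$ and $\mathtt y_q$ for each state $q$. Interpret $a$ by first assigning to each $\mathtt y_q$ the sum of the $\mathtt x_p$ over the $a$-predecessors $p$ of $q$, and then copying each $\mathtt y_q$ to $\mathtt x_q$. These assignments are monotone maps on $\mathbb N^V$. For a $\mathsf{fix}$-free program $t$ built from them, define a monotone map $\tilde t$ on $\mathbb N^V$ by reading $;$ as composition and $+$ and $^*$ as pointwise minima.

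For every basis and every non-empty box $y\subseteq\mathbb N^V$, the least corner of $\hat t(y)$ is the image under $\tilde t$ of the least corner of $y$. This follows by induction. It holds for assignments by monotonicity, and the least corner of a join is the minimum of the least corners. It passes from basis elements to all boxes because every basis contains all singletons, including the least corner of $y$.

The set of states $q$ with $\mathtt x_q>0$ evolves under $\tilde t$ exactly as in the automaton. So, from the indicator store of the initial set, $u^*$ yields a positive lower bound for $\mathtt x_\top$, while $w;f^*$ yields the lower bound $0$. This proves (2) and all the hardness claims.

Finally, $\preceq_{\mathsf{Int}}$ is in $\Pi^0_1$ by Theorem 4.7(2), since finite models can be enumerated and evaluated. ∎

### C.2 Proof of Theorem 5.4

**Upper bound.** Let $V_h$ be the set of valid sequents whose right-hand side has star height at most $h$, and let $V_{-1}=\varnothing$. For sequents of height at most $h$, replace the condition of (star) by the test that $(\Pi\vdash s^m)\in V_{h-1}$ for some $m$. This test is decidable from the Turing jump $V_{h-1}'$.

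The set $V_h$ is a certificate for the modified table. It is the largest one, because the union of any modified certificate with $V_{h-1}$ is an ordinary certificate.

The invalid sequents of height at most $h$ are therefore generated by finitary refutation rules. A non-prime sequent is refuted when one unfolding is refuted. A prime sequent is refuted when each of its finitely many alternatives fails. So these sequents are recursively enumerable in $V_{h-1}'$, uniformly in $h$.

It follows that $V_h$ is computable from $\varnothing^{(2h+2)}$, uniformly in $h$. By Post's theorem, we can compute from $r$ and $s$ an arithmetic sentence that is true iff $r\preceq s$.

**Lower bound.** Let $\varphi=Q_1x_1\cdots Q_kx_k\,\psi$ be a prenex sentence with $k\ge1$. For $\bar n=(n_1,\dots,n_j)$, let $P_j(\bar n)$ be its truth value when the first $j$ quantifiers are restricted to $x_i\le n_i$. Then $P_0$ is the truth value of $\varphi$, and $P_k$ is computable. The first $j-1$ quantifiers range over finitely many tuples, so

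$$P_j(\bar n,n)=P_{j-1}(\bar n)\quad\text{for all sufficiently large }n.\tag{C}$$

Choose a machine $M$ that diverges on the word $1^{n_1+1}\cdots k^{n_k+1}$ iff $P_k(\bar n)$ is true. Take $w=w_{S_0}$, $f_1,\dots,f_k$ and $f$ from §5.1.

*The commands.* Use fresh letters $o_j,e_j$ for $0\le j\le k$, and $z_j$ for $1\le j\le k$. Define downwards

$$r_{k+1}=f,\qquad g_j=o_j;(r_{j+1}^*;e_j)\quad(0\le j\le k),\qquad r_j=f_j;g_j\quad(1\le j\le k).$$

In $u$, take $u'=o_0+\dots+o_k+g_1+\dots+g_k$. For $\bar n$ of length $j$, define the stack

$$\Gamma_{\bar n}=z_{j+1}\cdots z_k\ \ w\ o_0\ \ r_1^{n_1}\,f_1\,o_1\ \cdots\ r_j^{n_j}\,f_j\,o_j.$$

Let $T_j$ be the product of the displayed commands, with each $r_i^{n_i}$ replaced by $r_i^*$. Then $\Gamma_{\bar n}\models T_j$, and all words of $T_j$ end in $o_j$. Finally, put

$$s_k=u^*;e_k,\qquad v_j=\mathsf{skip}+e_{j-1}+T_{j-1}+r_j+(z_j;s_j),\qquad s_{j-1}=v_j^*\quad(1\le j\le k).$$

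By downward induction, every non-empty word of $s_j$ ends in some $e_i$, $o_i$ or $z_i$ with $i\ge j$.

We prove, by downward induction on the length $j$ of $\bar n$, that

$$\Gamma_{\bar n}\ r_{j+1}^*\ e_j\models s_j\iff P_j(\bar n).\tag{D}$$

*The case $j=k$.* Peeling gives $S(\Gamma o_i)=S(\Gamma)+1$ for every $\Gamma$.

For $i\ge1$ we also have $S(\Gamma g_i)=S(\Gamma)+1$. Indeed, $\Gamma g_i$ unfolds to $\Gamma\,o_i\,r_{i+1}^*\,e_i$, and the only summand of $u$ with words ending in $e_i$ is $g_i$. Those words contain $o_i$ exactly once, in first position. So the peeled suffix must be $o_i\,r_{i+1}^*\,e_i$, which does entail $g_i$.

Hence $S(\Gamma r_i)=F_i(S(\Gamma))+1$, and $S(\Gamma_{\bar n})$ is a translate of $F_k^{n_k+1}\cdots F_1^{n_1+1}(S_0)$. By (seq), the left side of (D) is equivalent to $\Gamma_{\bar n}f^*\models u^*$. By Lemmas 5.1 and 5.2, this is equivalent to $P_k(\bar n)$.

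*From $j$ to $j-1$.* Fix $\bar n$ of length $j-1$, and abbreviate $\Gamma=\Gamma_{\bar n}$, $r=r_j$ and $v=v_j$. Successive unfoldings show that $\Gamma r^{n+1}$ entails the same commands as the prime stack

$$\Pi_n\ \triangleq\ \Gamma\ r^n\ f_j\ o_j\ r_{j+1}^*\ e_j\ =\ z_j\ \Gamma_{\bar n,n}\ r_{j+1}^*\ e_j.$$

By (seq) and the induction hypothesis, $\Pi_n\models z_j;s_j$ iff $P_j(\bar n,n)$.

Let $\mu(n)$ be the least $m$ such that $\Gamma r^n\models v^m$. The powers of $v$ increase, since $\mathsf{skip}$ is a summand. The summands $T_{j-1}$ and $r$ give $\mu(0)\le1$ and $\mu(n+1)\le\mu(n)+1$, so $\mu(n)$ always exists. If $P_j(\bar n,n)$ is true, the summand $z_j;s_j$ gives $\mu(n+1)\le1$.

Suppose instead that $P_j(\bar n,n)$ is false and $n\ge1$. Peel $\Pi_n\models v^{\mu(n+1)}$ as $\Pi_n=\Theta\Delta$. By minimality $\Delta\ne\varepsilon$, so its words end in $e_j$. It must therefore entail $z_j;s_j$ or $r$.

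The first option is impossible. The letter $z_j$ occurs only in the first entry of $\Pi_n$, so it would force $\Delta=\Pi_n$, and hence $P_j(\bar n,n)$.

In the second option, words of $r$ contain $o_j$ exactly once, and not in first position. Since the entry $r^n$ also contains $o_j$, this forces $\Delta=f_j\,o_j\,r_{j+1}^*\,e_j$ and $\Theta=\Gamma r^n$. Consequently $\mu(n+1)=\mu(n)+1$.

By (C), we conclude that **$\mu$ is bounded iff $P_{j-1}(\bar n)$ is true.**

It remains to show that $\mu$ is bounded iff $\Gamma\,r^*\,e_{j-1}\models v^*$. If $\mu\le m$, then $\Gamma r^*\models v^m$, so $\Gamma\,r^*\,e_{j-1}\models v^{m+1}$.

Conversely, suppose this prime stack entails $v^*$. Take the least $m$ for which it entails $v^m$, and peel. The suffix is non-empty, so its words end in $e_{j-1}$. The only summand of $v$ with such a word is $e_{j-1}$ itself. Hence $\Gamma r^*\models v^{m-1}$, and $\mu\le m-1$. This proves (D).

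For $j=0$, statement (D) says that $\varphi$ is true iff

$$z_1;(\cdots;(z_k;(w;g_0)))\ \preceq\ s_0.$$

Both commands are computable from $\varphi$ and contain no $\mathsf{fix}$. ∎
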